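# The Number of Reference Modes Needed for Finite Excitation in Adaptive Control of MIMO Systems with Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model reference adaptive law of Glushchenko and Lastochkin needs no knowledge of the plant matrices, but its gains stay frozen until the state-input regressor is finitely exciting. We ask how rich a reference must be to guarantee this for every initial state of every plant matched to a given reference model. References are outputs of linear exosystems, and richness is the number of modes, a sinusoid counting as two. For $n$ states, $m$ inputs and equal controllability indices, the minimum is exactly $m+n(m+1)/2$. If the indices differ by at most one, which is the generic case, it lies between $(mn+m+n+\gcd(m,n))/2$ and $mn/2+n+3m$. With fewer modes than this lower bound, some matched plant with a stable frozen loop and some initial state never start the adaptation. The previously known counts are $n+m$ (necessary) and $m(n+1)$ (sufficient).

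**Keywords:** MIMO systems, unknown control matrix, finite excitation, sufficient richness, controllability indices, lower bound.

## 1. Introduction

Parameter convergence in model reference adaptive control (MRAC) has long been tied to the spectrum of the reference. For single-input plants, Boyd and Sastry (1986) reduced it to a count of spectral lines. More recent schemes replace persistent excitation (PE) by finite excitation (FE), which is usually regarded as a much milder requirement.

Glushchenko and Lastochkin (2022) give such a scheme for multi-input multi-output (MIMO) plants with completely unknown matrices. Under FE it provides exponential convergence and element-wise monotone gains. The gains do not move before FE occurs, so the excitation must arise in a loop which is itself unknown. Their Remark 4 suggests adding dither and asks which references give FE for the whole class of plants. This paper studies how few modes such a reference can have.

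A sufficient condition is that the input be exciting of order $n+1$ (Green and Moore, 1986; Willems et al., 2005; Rapisarda et al., 2023). This takes $m(n+1)$ modes. In discrete time, Shakouri et al. (2025) proved that the condition is also necessary if all controllable plants must be covered. MRAC involves a smaller class, because the matching condition fixes the controllability indices.

Smaller classes are understood mainly for $m=1$ (Yang and Lee, 2026; Shakouri et al., 2026). For several inputs, the latter work gives a rank condition to be checked over the class, and shows that order $n+1$ remains necessary for certain open classes defined by a norm bound on the control matrix. The necessary condition of Borghesi et al. (2025) for PE amounts to $n+m$ modes. These results leave a gap of order $m$ between the necessary and the sufficient count.

We make three contributions:

1. For indices that differ by at most one, we prove that $(mn+m+n+\gcd(m,n))/2$ modes are necessary. At most $n$ of them can be saved if the plant starts from rest.
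2. For equal indices, we construct references that attain this bound. This covers single-input plants, fully actuated plants, and the aircraft example of Glushchenko and Lastochkin (2022).
3. For indices that differ by at most one, we construct multisines with at most $mn/2+n+3m$ modes, so the leading term $mn/2$ is sharp as $m\to\infty$.

Section 2 states the problem. Section 3 gives the constructions, Section 4 the lower bound, and Section 5 two examples. Proofs are collected in the Appendix.

***Notation.*** $D=d/dt$ and $a_+=\max(a,0)$. The degree of a polynomial vector is the largest degree of its entries. Polynomial vectors are *reduced* if their leading coefficient vectors are linearly independent. *Generic* means outside a proper algebraic subset.

***Definition 1.*** *A continuous signal $\Phi$ is FE if $\int_0^T\Phi\Phi^{\rm T}dt>0$ for some $T$. It is PE if $\int_t^{t+T}\Phi\Phi^{\rm T}d\tau\ge\alpha I$ for some $T,\alpha>0$ and all $t\ge0$.*

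Thus FE fails exactly when a nonzero constant vector is orthogonal to $\Phi(t)$ for all $t\ge 0$.

## 2. Problem Statement

Consider a plant and a reference model

$$\dot x=Ax+Bu,\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,$$

with $x\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The pair $(A_{ref},B_{ref})$ is given and controllable, $A_{ref}$ is Hurwitz, and $B_{ref}$ has full column rank.

***Assumption 1.*** *The plant is matched: $A+BK_x=A_{ref}$ and $BK_r=B_{ref}$ for some $K_x,K_r$.*

Before adaptation starts, $u=K_x^0x+K_r^0r$. We fix these initial gains and take $K_r^0$ invertible, since otherwise $\Phi=[x^{\rm T}\ u^{\rm T}]^{\rm T}$ is never FE. The *frozen loop* is

$$\dot x=Fx+Gr,\qquad F=A+BK_x^0,\quad G=BK_r^0. \tag{1}$$

As the plant ranges over the matched class, $(F,G)$ ranges over all pairs $(A_{ref}+B_{ref}K,\,B_{ref}M)$ with $M$ invertible. By Brunovský (1970), these are, up to similarity, all pairs with the controllability indices $\kappa_1\ge\dots\ge\kappa_m\ge1$ of the reference model. For each of them,

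$$n-\operatorname{rank}[G\ \ FG\ \cdots\ F^{j-1}G]=\tau_j:=\sum_i(\kappa_i-j)_+ .$$

The indices are called *balanced* if $\kappa_1-\kappa_m\le1$. Almost every reference model has balanced indices, and they are then equal exactly when $m$ divides $n$.

***Assumption 2.*** *The reference satisfies $\chi(D)r=0$ for some nonzero real polynomial $\chi$.*

The roots of the polynomial $\chi$ of least degree are the *modes* of $r$, and that degree is denoted by $N(r)$. A constant or a real exponential contributes one mode, and a sinusoid contributes two.

We call $r$ *universal* if $\Phi\in{\rm FE}$ in (1) for every matched plant and every $x(0)$. All signals in (1) are analytic, so the Gramian of $\Phi$ is then positive definite on every interval of positive length.

***Goal.*** *Find $N^*=\min\{N(r): r\text{ is universal}\}$.*

## 3. Main Result

We first turn universality into a rank test on the differential equations satisfied by $r$, and then use the test to design references.

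### 3.1 Parameterization

A polynomial row $w\in\mathbb R[s]^{1\times m}$ is an *annihilator* if $w(D)r=0$. Put

$$S_j(w)=\{wp:\ p\in\mathbb R[s]^m,\ \deg p<j\},\qquad S_0(w)=\{0\},$$

and consider, for an integer $d\ge\deg w$, the inequality

$$d\le\dim S_j(w)+\tau_j. \tag{2}$$

***Proposition 1.***

1. *If $r$ is not universal, there are an annihilator $w\ne0$ and $d\ge\deg w$ that satisfy (2) for all $j\ge0$.*
2. *Let the indices be balanced, and let an annihilator $w\neq0$ and $d\ge\deg w$ satisfy (2) for $j=\kappa_m$ and $j=\kappa_1$. Then there is a matched plant, with $F$ Hurwitz and $F\ne A_{ref}$, such that $\Phi\notin{\rm FE}$ for some $x(0)$ and $\Phi\notin{\rm PE}$ for every $x(0)$. If $w$ also annihilates the Laplace transform of $r$, FE fails for $x(0)=0$.*

The idea of building an unexcited plant from an annihilator appears in Lemma 5 of Shakouri et al. (2025). Here the plant must also have prescribed indices, which leads to (2).

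### 3.2 Reference Design

***Theorem 1.*** *For arbitrary indices the following hold.*

1. *Suppose that each component $r_k$ has at least $\kappa_1+\dots+\kappa_k+1$ distinct modes that occur in none of $r_1,\dots,r_{k-1}$. Then $r$ is universal. In particular, $N^*\le\sum_{k=1}^m(\kappa_1+\dots+\kappa_k+1)$.*
2. *Let $\nu$ be the least even integer greater than $n/2+\kappa_1$. Then there is a universal multisine with $m\nu$ modes.*

## 4. Lower Bound and Some Remarks

To exclude every reference with few modes, we must find an annihilator for which $S_j(w)$ is large. This dimension is the rank of a generalized Sylvester matrix, which is maximal for generic unconstrained polynomial data (Van Dooren and Dopico, 2018). Our $w$ is confined to a module chosen by the designer of $r$. The next lemma is the main technical step.

***Lemma 1.*** *Let $W(s)$ be a real $k\times m$ matrix with reduced rows of degrees $\nu_1\le\dots\le\nu_k\le d$, and let $\operatorname{rank}W(\lambda)\ge k-1$ for all $\lambda\in\mathbb C$. Put $e_i=d+1-\nu_i$. Let the integers $\kappa\ge1$ and $z\ge0$ satisfy $d+z\ge k\kappa$ and*

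$$\sum_{i=k-l+1}^{k}e_i>\frac{l\,((l-1)\kappa-z)}2,\qquad l=1,\dots,k. \tag{3}$$

*Then $\dim S_\kappa(bW)\ge k\kappa-z$ for a generic real row $b$ with $\deg b_i<e_i$.*

The rank assumption is essential. For $W=a(s)I$ one has $\dim S_\kappa(bW)\le d-\deg a+\kappa$, however large $k$ is. For annihilators of a single reference, the assumption holds automatically.

Define

$$L=\sum_{i=1}^m\left(\left\lfloor\frac{in}m\right\rfloor+1\right)=\frac{mn+m+n+\gcd(m,n)}2 .$$

***Theorem 2.*** *Let the indices be balanced and $N(r)<L$. Then there is a matched plant, with $F$ Hurwitz and $F\ne A_{ref}$, such that:*

1. *$\Phi\notin{\rm FE}$ for some $x(0)$;*
2. *$\Phi\notin{\rm PE}$ for every $x(0)$.*

*If $N(r)<L-n$, the plant can be chosen so that item 1 holds with $x(0)=0$.*

***Corollary 1.*** *For balanced indices, $L\le N^*\le mn/2+n+3m$. For equal indices,*

$$N^*=m+\frac{n(m+1)}2 .$$

Indeed, balanced indices have $m\kappa_1<n+m$, so Theorem 1(2) gives the upper bound. For equal indices, the bound of Theorem 1(1) equals $L$.

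***Remark 1.*** Theorem 2 limits every law that keeps its gains frozen until $\Phi$ is FE. In the law of Glushchenko and Lastochkin (2022), the filtered regressor stays in the same hyperplane as $\Phi$, so the determinant that drives the update is identically zero. The frozen trajectory therefore solves the adaptive closed loop for all time. Since $F\ne A_{ref}$, the parameter error is a nonzero constant.

***Remark 2.*** One known stable loop can be persistently excited with at most $n+2m$ modes. In Brunovský coordinates, $(x,r)$ is an invertible linear function of signals $y_i^{(j)}$, $0\le j\le\kappa_i$. It suffices to give each $y_i$ its own $\lceil(\kappa_i+1)/2\rceil$ frequencies. Conventional MRAC, which secures tracking from prior knowledge of $B$, needs PE only for the reference model. Guaranteed FE of the unknown frozen loop can thus cost far more modes: for $m=n$, it takes $n(n+3)/2$ against at most $3n$.

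***Remark 3.*** The results concern the worst case over plants and initial states, and a particular plant may need fewer modes. They give no excitation level. They do not cover references outside Assumption 2, such as noise or repeated steps, or laws that move the gains before FE occurs.

## 5. Numerical Examples

**A two-state plant.** Let $A_{ref}=-I_2$, $B_{ref}=I_2$, $K_x^0=0$ and $K_r^0=I_2$, so that $N^*=5$. The reference $r=(\sin t,\ \sin2t)^{\rm T}$ has four modes and persistently excites the reference model. Its annihilator $w=(s^2+1,\ s^2+4)$ leads to the stable matched plant

$$A=\begin{pmatrix}0&-1\\1&-2\end{pmatrix},\quad B=\begin{pmatrix}0&3\\-2&-2\end{pmatrix},\quad x(t)=-\begin{pmatrix}\cos t+2\cos2t\\ \sin t+\sin 2t\end{pmatrix}.$$

Here $x_2+u_1+u_2\equiv0$. Adaptation never starts, and the tracking error does not vanish. Adding a nonzero constant to $r_2$ makes the reference universal by Theorem 1(1).

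**The aircraft model.** The example of Glushchenko and Lastochkin (2022) has $n=4$, $m=2$ and a nonsingular matrix $[B_{ref}\ \ A_{ref}B_{ref}]$. Hence the indices are $(2,2)$ and $N^*=8$.

The reference used there, $r_1=1$ and $r_2=0.5(1-e^{-10t})$, has two modes. It excites the simulated aircraft, but by Theorem 2 it fails for another matched plant, even from rest. Dither at two frequencies gives at most six modes, so it is insufficient for any choice of frequencies, amplitudes and phases. Three frequencies suffice: by Theorem 1(1),

$$r_1=1+\varepsilon\sin t,\qquad r_2=0.5(1-e^{-10t})+\varepsilon(\sin2t+\sin3t)$$

is universal for every $\varepsilon\ne0$.

## 6. Conclusion

For equal controllability indices, guaranteed finite excitation of the frozen loop by an exosystem takes exactly $m+n(m+1)/2$ modes. This is the midpoint of the previously known necessary and sufficient counts. For balanced indices, the minimum is $mn/2+O(n)$. Its exact value for unequal indices is left open.

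## Appendix

The following standard facts are used (Forney, 1975; Kailath, 1980; Shafarevich, 2013).

- Every submodule of $\mathbb R[s]^m$ has a reduced basis. If the rank is $m$ and the basis degrees are $\mu_i$, the quotient has dimension $\sum\mu_i$. The vectors of degree less than $j$ span in it a subspace of dimension $\sum\min(\mu_i,j)$.
- The kernel of a real or complex polynomial matrix has a reduced basis that is linearly independent at every $\lambda\in\mathbb C$. For the left kernel of a nonzero column, the basis degrees sum to at most the degree of the column.
- The generic fibre of a dominant map of irreducible complex varieties has dimension equal to the difference of their dimensions. A closed algebraic cone of positive dimension and codimension $c$ meets every subspace of dimension $c+1$ outside the origin.

### Proof of Proposition 1

Since $K_r^0$ is invertible, $\Phi$ can be replaced by $(x,r)$. Put $y=c^{\rm T}x+h^{\rm T}r$. Both parts use a monic polynomial $a$ of degree $d$ and a row $\Pi(s)$ of degree less than $d$ such that

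$$\Pi(s)(sI-F)=a(s)c^{\rm T},\qquad w(s)=\Pi(s)G+a(s)h^{\rm T}. \tag{A1}$$

These identities imply $a(D)y=w(D)r$, and the transfer function from $r$ to $y$ is $w/a$. The kernel of $\xi\mapsto\Pi(s)\xi$ is the unobservable subspace of $(c^{\rm T},F)$.

*Part 1.* Let $y\equiv0$ with $(c,h)\ne0$. Take the monic $a$ of least degree with $c^{\rm T}a(F)=0$, and define $\Pi$ and $w$ by (A1). Then $w$ is an annihilator of degree at most $d$, and $w\ne0$ by controllability.

The unobservable subspace has codimension $d$, so $\Pi$ maps $\mathbb R^n$ onto $\mathbb R[s]/(a)$. By (A1), it maps the range of $[G\ \cdots\ F^{j-1}G]$ onto the image of $S_j(w)$. That range has codimension $\tau_j$, which proves (2).

*Part 2.* Choose $\lambda<0$ that is neither an eigenvalue of $A_{ref}$ nor a zero of the Wronskian of a basis of $S_{\kappa_m}(w)$ or $S_{\kappa_1}(w)$. Put $a=(s-\lambda)^d$. For $j\in\{\kappa_m,\kappa_1\}$, the Wronskian condition shows that the image of $S_j(w)$ in $\mathbb R[s]/(a)$ has dimension $\min(d,\dim S_j(w))$. Since $\tau_{\kappa_1}=0$, the map $p\mapsto wp \bmod a$ is onto.

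Let $p^1,\dots,p^m$ be a reduced basis of its kernel, with degrees $\mu_1\ge\dots\ge\mu_m$. For both values of $j$,

$$\sum_i(\mu_i-j)_+=d-\min(d,\dim S_j(w))\le\tau_j .$$

So no $\mu_i$ exceeds $\kappa_1$, and at most $\tau_{\kappa_m}$ of them exceed $\kappa_m$. As the indices are balanced, $\mu_i\le\kappa_i$ for all $i$.

Let $X$ be the quotient of $\mathbb R[s]^m$ by the submodule with reduced basis $(s-\lambda)^{\kappa_i-\mu_i}p^i$. Let $F$ be multiplication by $s$ on $X$, and let the columns of $G$ be the classes of the unit vectors. This pair has indices $\kappa_i$, so in a suitable basis it is the frozen loop of a matched plant. A power of $s-\lambda$ annihilates $X$, so $\lambda$ is the only eigenvalue of $F$.

The map $p\mapsto wp\bmod a$ descends to $X$. Write it as $\xi\mapsto\Pi(s)\xi$ with $\deg\Pi<d$. The rows $\Pi(s)(sI-F)$ and $w-\Pi G$ are divisible by $a$ and have degree at most $d$. Hence (A1) holds for some $c,h$, and $(c,h)\ne0$ because $w\ne0$.

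It follows that $(D-\lambda)^dy=0$ for every $x(0)$. Thus $y\to0$, and PE fails. Since $\Pi$ is onto, the rows $c^{\rm T}F^i$, $0\le i<d$, are independent. We can therefore choose $x(0)$ so that $y(0)=\dots=y^{(d-1)}(0)=0$, which gives $y\equiv0$. If $w$ annihilates the Laplace transform of $r$, the response from $x(0)=0$ is zero. ∎

### Proof of Theorem 1

Suppose that $r$ is not universal, and take $w$ and $d$ from Proposition 1(1).

*Part 1.* Let $w_k$ be the last nonzero entry of $w$. Then $\dim S_j(w)\le kj$, and (2) with $j=\kappa_k$ gives $d\le\kappa_1+\dots+\kappa_k$. But $w_k$ vanishes at every mode of $r_k$ that is absent from $r_1,\dots,r_{k-1}$. Hence $\deg w_k>d$, a contradiction.

The stated count is realized by disjoint sets of frequencies, with one new decaying exponential in each component that needs an odd number of modes.

*Part 2.* Put $\varphi(s)=\prod_{l=1}^{\nu/2}(s^2+l^2)$ and $a_i=\varphi-\varepsilon_i$, with small distinct real $\varepsilon_i$. The $a_i$ are pairwise coprime and have simple imaginary roots. Let $r_i$ be a multisine with minimal polynomial $a_i$.

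Then $a_i$ divides $w_i$, and so $d\ge\nu$. Also $S_{\kappa_1}(w)\subset\varphi P+P$, where $P$ consists of the polynomials of degree less than $d-\nu+\kappa_1$. Now (2) with $j=\kappa_1$ gives $d\le2(d-\nu+\kappa_1)$, so $d\ge2\nu-2\kappa_1>n$. This contradicts (2) with $j=0$. ∎

### Proof of Lemma 1

The notation of this proof is local. Let $H_\delta$ be the space of complex binary forms of degree $\delta$, so that $\dim H_\delta=\delta+1$. Homogenize row $i$ of $W$ to degree $\nu_i$. Reducedness gives rank $k$ at infinity, so the rank is at least $k-1$ on all of $\mathbb P^1$. It suffices to prove the bound for generic complex $b\in\mathcal B:=\bigoplus_iH_{e_i-1}$.

We may assume that $W$ is square and $\det W\not\equiv0$. To see this, multiply $W$ on the right by a generic constant $m\times k$ matrix, which cannot enlarge $S_\kappa(bW)$. The rank is preserved at the finitely many points where it equals $k-1$. At any other point, corank two imposes four conditions on the multiplier, so a generic multiplier avoids it along the whole line.

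Put $f_i=e_{k+1-i}+z/2$. This sequence is nondecreasing, and (3) reads $f_1+\dots+f_l>\kappa l(l-1)/2$. Whenever the terms are defined,

$$f_3>\kappa,\qquad f_{l-1}+f_l>(l-1)\kappa\ \ (l\ge2),\qquad f_{l-1}+f_{l+1}>l\kappa\ \ (l\ge3). \tag{A2}$$

The first two inequalities follow by averaging. The third follows from

$$f_1+\dots+f_{l+1}\le(l-1)f_{l-1}+2f_{l+1}\le\tfrac{l+1}2(f_{l-1}+f_{l+1}).$$

For $p\in H_\delta^k$, write $y=Wp$, and let $\rho(p)$ be the rank of the map $b\mapsto by$ on $\mathcal B$.

**Step 1: two estimates.**

*(i) If $y_i\ne0$, $i<j$, and $\gcd(y_1,\dots,y_j)$ has degree $g$, then*

$$\rho(p)\ge\min(e_i+e_j,\ d+\delta+1-g).$$

Take a generic combination $y'$ of $y_1,\dots,y_j$, with forms as coefficients, of degree $\nu_j+\delta$. Then $\gcd(y_i,y')$ has degree $g$. The range of $b\mapsto by$ contains $y_iH_{e_i-1}+y'H_{e_j-1}$. The two summands intersect in the multiples of $\operatorname{lcm}(y_i,y')$, a space of dimension $(e_i+e_j-(d+\delta+1-g))_+$. This proves (i).

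*(ii) The $p\in H_{\kappa-1}^k$ for which $y_1,\dots,y_j$ have a common divisor of degree $\kappa$ form a set of dimension at most $(k-j+1)\kappa$.*

The first $j$ rows of $W$ have rank at least $j-1$ everywhere. In any affine chart, their Smith form therefore has diagonal $1,\dots,1,\Delta$, where $\Delta\ne0$ is the gcd of their maximal minors.

Fix a divisor $a$ of degree $\kappa$ and a chart containing its zeros. Reduction identifies $H_{\kappa-1}$ with $\mathbb C[s]/(a)$. So divisibility of $y_1,\dots,y_j$ by $a$ imposes $j\kappa-g$ independent conditions on $p$, where $g=\deg\gcd(a,\Delta)$. Up to scale, the divisors with a given $g$ form a family of dimension at most $\kappa-g$. The total dimension is at most $(k-j)\kappa+g+(\kappa-g)$, which proves (ii).

**Step 2: the variety of relations.**

Suppose the lemma is false. Then, for generic $b$, the kernel of $p\mapsto bWp$ on $H_{\kappa-1}^k$ has dimension $n_0\ge z+1$. These kernels form a vector bundle over an open subset of $\mathcal B$. Its total space is irreducible, of dimension $\dim\mathcal B+n_0$.

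Let $Y$ be the closure of its projection to the $p$-space. This is an irreducible cone. Let $\rho$ be the generic, and hence maximal, value of $\rho(p)$ on $Y$. A generic fibre of the projection has dimension $\dim\mathcal B-\rho$, so $\dim Y=\rho+n_0>\rho+z$. We obtain a contradiction by proving

$$\rho+z\ge\dim Y. \tag{A3}$$

Take a generic pair $(b,p)$ in the bundle. Then $by=0$ and $y\neq0$, and the entries of $b$ are nonzero and pairwise coprime. Let $y_{v+1}$ be the first nonzero entry of $y$, and put $\ell=k-v$. Since $by=0$, we have $\ell\ge2$ and

$$\rho<E:=e_{v+1}+\dots+e_k. \tag{A4}$$

Let $K_\delta\subset H_\delta^k$ be the kernel of the first $v$ rows of $W$. Then $Y\subset K_{\kappa-1}$. These kernels are generated by $\ell$ columns, of degrees $\gamma_i\ge0$, which span an $\ell$-dimensional space $K(\lambda)$ at each $\lambda\in\mathbb P^1$. In particular,

$$\dim K_{\kappa-1}=\sum_i(\kappa-\gamma_i)_+\le\ell\kappa .$$

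Put $J=\lceil\dim Y/\kappa\rceil$, so that $1\le J\le\ell$.

**Step 3: the case $J=1$.**

If $\ell\ge3$, then $\rho\ge e_{v+1}$, and $\rho+z\ge f_\ell\ge f_3>\kappa$.

If $\ell=2$, coprimality gives $(y_{k-1},y_k)=q\,(b_k,-b_{k-1})$ for a form $q\ne0$. The only relations of the allowed degrees between these two entries are the scalar multiples of $(b_{k-1},b_k)$. Hence $\rho=e_{k-1}+e_k-1$, and $\rho+z=f_1+f_2-1\ge\kappa$ by (A2) and integrality.

In both cases (A3) holds.

**Step 4: the case $2\le J<\ell$.**

Put $j=k-J+2$. Since $\dim Y>(J-1)\kappa=(k-j+1)\kappa$, estimate (ii) shows that $\gcd(y_1,\dots,y_j)$ has degree less than $\kappa$. Estimate (i), with $i=v+1$, gives

$$\rho+z\ge\min(f_\ell+f_{J-1},\ k\kappa+1).$$

By (A2), this exceeds $J\kappa$ if $J\ge3$, and also if $J=2$ and $f_1\ge\kappa$.

It remains to treat $J=2$ and $f_1<\kappa$. Then $j=k\ge3$ and $e_k\le\kappa-1$. Since $by=0$, the form $\gcd(y_1,\dots,y_{k-1})$ divides $b_k\gcd(y_1,\dots,y_k)$. Its degree is therefore at most $2\kappa-3$. Estimate (i) for the first $k-1$ entries gives

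$$\rho+z\ge\min\big(f_\ell+f_2,\ (k-1)\kappa+3\big)>2\kappa .$$

Again (A3) holds.

**Step 5: the case $J=\ell$.**

Write $\dim Y=\ell\kappa-c$ with $0\le c<\kappa$. Then every $\gamma_i$ is less than $\kappa$, and $\dim K_{\kappa-1}=\ell\kappa-\gamma$, where $\gamma=\sum\gamma_i\le c$. For $\delta\ge\gamma$, evaluation maps $K_\delta$ onto $K(\lambda)$. Let $\rho_\delta$ be the maximum of $\rho(\cdot)$ on $K_\delta$. Multiplication by a nonzero form does not change $\rho(\cdot)$, so $\rho_\delta$ is nondecreasing.

Put $\delta^*=\gamma+\kappa-1-c\ge\gamma$. The cone $Y$ has codimension $c-\gamma$ in $K_{\kappa-1}$. For any nonzero $p_0\in K_{\delta^*}$, it therefore contains a nonzero point of the subspace $H_{c-\gamma}\,p_0$. With (A4), this yields

$$\rho_{\delta^*}\le\rho<E. \tag{A5}$$

Next we bound $\rho_\gamma$. The annihilator of $K(\lambda)$ has dimension $v$ and contains the first $v$ rows of $W(\lambda)$. The first $v+2$ rows have rank at least $v+1$. So rows $v+1$ and $v+2$, restricted to $K(\lambda)$, have rank at least one everywhere, and rank two outside a finite set.

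The elements of $K_\gamma$ for which $y_{v+1}$ and $y_{v+2}$ have a common zero thus lie in finitely many proper subspaces and a one-parameter family of subspaces of codimension two. For a generic element, these two entries are nonzero and coprime. By (i), (A2) and integrality,

$$\rho_\gamma+z\ge\min(f_\ell+f_{\ell-1},\ k\kappa+1)\ge(\ell-1)\kappa+1. \tag{A6}$$

Finally, we show that $\rho_{\delta+1}\ge\rho_\delta+1$ for $\gamma\le\delta<\delta^*$. Choose $p_0\in K_\delta$ with $\rho(p_0)=\rho_\delta$, and $b^1,\dots,b^{\rho_\delta}\in\mathcal B$ such that the forms $b^iWp_0$ are independent. By (A5), there is a nonzero $b^0\in\mathcal B$, supported on the last $\ell$ entries, with $b^0Wp_0=0$.

Choose $\lambda$ with $b^0(\lambda)\ne0$ and $\det W(\lambda)\ne0$. The last $\ell$ rows of $W(\lambda)$ are invertible on $K(\lambda)$. Hence some $p_1\in K_{\delta+1}$ has $(b^0Wp_1)(\lambda)\ne0$. Let $q$ be a nonzero linear form vanishing at $\lambda$, and put $p_\varepsilon=qp_0+\varepsilon p_1$. As $\varepsilon\to0$,

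$$b^iWp_\varepsilon\to q\,b^iWp_0\quad(i\ge1),\qquad \varepsilon^{-1}b^0Wp_\varepsilon=b^0Wp_1 .$$

These limits are independent, because only the last is nonzero at $\lambda$. Thus $\rho(p_\varepsilon)\ge\rho_\delta+1$ for small $\varepsilon\neq0$.

Combining these $\kappa-1-c$ increments with (A5) and (A6) gives

$$\rho+z\ge(\ell-1)\kappa+1+(\kappa-1-c)=\dim Y .$$

This proves (A3) in the last case. ∎

### Proof of Theorem 2

Let $V$ be the space of scalar functions spanned by the components of $r$ and all their derivatives. It is the quotient of $\mathbb R[s]^{1\times m}$ by the module of annihilators. On the complexification of $V$, the kernel of $D-\lambda$ consists of multiples of $e^{\lambda t}$, so it has dimension at most one. Hence $D$ is cyclic on $V$, and $\dim V=N(r)$.

Let the rows of $W$ be a reduced basis of the annihilators, with degrees $\nu_1\le\dots\le\nu_m$. Then $\sum\nu_i=N(r)$. The corank of $W(\lambda)$ equals that of $D-\lambda$ on the complexification of $V$, so it is at most one. The same corank bound holds for any subset of the rows.

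Put $\sigma_i=\lfloor in/m\rfloor$. Since $N(r)<L$, there is a least $k$ with

$$\sum_{i\le k}\nu_i<\sum_{i\le k}(\sigma_i+1). \tag{A7}$$

Keep the first $k$ rows of $W$, and set $d=\sigma_k$ and $e_i=d+1-\nu_i$. By minimality of $k$,

$$\sum_{i=k-l+1}^ke_i>\sum_{i=k-l+1}^k(\sigma_k-\sigma_i),\qquad l=1,\dots,k. \tag{A8}$$

The case $l=1$ gives $\nu_k\le d$. We now apply Lemma 1 twice.

First take $\kappa=\kappa_m=\lfloor n/m\rfloor$ and $z=0$. Then $d\ge k\kappa_m$, and (3) follows from (A8) because $\sigma_k-\sigma_i\ge(k-i)\kappa_m$. For generic $b$,

$$\dim S_{\kappa_m}(bW)\ge k\kappa_m\ge d-(n-m\kappa_m)=d-\tau_{\kappa_m}.$$

Next take $\kappa=\kappa_1=\lceil n/m\rceil$ and $z=z_k$, where $z_i=i\kappa_1-\sigma_i=\lceil i(\kappa_1-n/m)\rceil$. Then $d+z=k\kappa_1$. The $z_i$ are nondecreasing and satisfy $z_i+z_{k+1-i}\ge z_k$. So the average of the last $l$ of $z_1,\dots,z_k$ is at least $z_k/2$. The right side of (A8) is therefore at least $\kappa_1l(l-1)/2-lz_k/2$, and (3) holds. For generic $b$, we get $\dim S_{\kappa_1}(bW)\ge d$.

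A generic real $b$ satisfies both bounds. The nonzero annihilator $w=bW$ has degree at most $d$, and Proposition 1(2) gives items 1 and 2.

Now let $N(r)<L-n$. If $r=0$, every row annihilates its Laplace transform, and the claim follows. Otherwise $m\ge2$, and the transform is a polynomial column of degree at most $N(r)-1$ divided by $\chi$.

The left kernel of that column has a reduced basis of $m-1$ rows, of full rank everywhere. Their degrees sum to at most

$$N(r)-1<L-n-1=\sum_{i\le m-1}(\sigma_i+1).$$

These rows are annihilators, since the transform of $w(D)r$ is the strictly proper part of the product of $w$ with the transform of $r$. Thus (A7) holds for this basis with some least $k\le m-1$. The same argument produces a row $w$ that also annihilates the transform, and Proposition 1(2) gives $x(0)=0$. ∎
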